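# Optimal Depth-$d$ Decision Trees for Two-Class Naïve Bayes, with Exponent $\lceil d/2\rceil$

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that can afford only $d$ tests per instance is a decision tree of depth $d$. For two classes and $n$ features with at most $r$ values each, Farhangfar, Greiner and Zinkevich find the most accurate such tree under the Naïve Bayes assumption in $O(n^{d-1}\log n)$ time, for fixed $d\ge2$ and $r$, after one pass over the data. This paper gives an exact deterministic algorithm that takes $O(n^{\lceil d/2\rceil}\log n)$ time in the same setting, which is polynomially faster for every $d\ge4$. The hidden constant is $r^{O(d^2)}$. The algorithm precomputes the lower half of the tree as a function of the class posterior, in a form that stays valid whichever features the upper half has used. We also reduce $d$-SUM to this problem, with the probabilities given as tables. For such inputs and even $d\ge4$, the new exponent is therefore optimal unless the $d$-SUM conjecture fails.

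## 1 Introduction

Consider a physician who may order $d$ tests from a long menu, choosing each after seeing the earlier results, and must then make a diagnosis. Her strategy is a decision tree of depth at most $d$. We want the most accurate strategy when there are two classes and the tests are independent given the class.

Direct search examines about $(nr)^d$ paths. Farhangfar, Greiner and Zinkevich (2008) removed one level from this search. Given a dataset $S$, their OptNbDt algorithm finds the optimal tree in time

$$O\big(n|S|+(nr)^{d-1}d\log(nr)\big).$$

It precomputes the best few features for the last test, as a function of the class posterior. They suggested precomputing deeper subtrees too, but gave no algorithm or bound for this.

Two obstacles arise. First, there are $n^{\Theta(r^{k-1})}$ subtrees of depth $k$, so they cannot be enumerated. Second, a test cannot be used twice on a path, so the best subtree depends on the set of features above it as well as on the posterior. Tabulating the subtrees separately for each such set brings the cost back to $n^d$.

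This paper overcomes both. For fixed $k$, $d$ and $r$, one table of size $O(n^k)$ gives the best depth-$k$ subtree for *every* posterior and *every* set of $d-k$ used features, and it can be built in $O(n^k\log n)$ time. Taking $k=\lfloor d/2\rfloor$ lowers the exponent of $n$ as follows.

| depth $d$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| OptNbDt | 1 | 2 | 3 | 4 | 5 | 7 | 9 |
| this paper | 1 | 2 | 2 | 3 | 3 | 4 | 5 |

The price is a factor $r^{O(d^2)}$. When $d$ or $r$ grows with $n$, a smaller $k$ still removes $\Omega(\min(d,\log_r n))$ levels from the search, once this minimum exceeds a constant. As in the earlier work, an arithmetic operation counts as one step.

Section 2 reviews related work. Section 3 develops the MidNbDt algorithm, proves the main theorem, and extends it to tests with unequal costs. Section 4 gives the reduction from $d$-SUM. Our results are theoretical, and we report no experiments.

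## 2 Literature Review

Most exact decision tree learners minimize training error and assume nothing about the distribution. Examples are DL8.5 (Aglin, Nijssen, & Schaus 2020) and MurTree (Demirović *et al.* 2022); the latter has a special routine for the last two levels. For the Naïve Bayes objective, Kapoor and Greiner (2005) used dynamic programming over all paths of length $d$. OptNbDt has the best previous exponent that we know for this problem.

Choosing tests adaptively is also studied as a value of information problem. Krause and Guestrin (2009) give efficient algorithms for chain models and hardness results for other graphical models. Gan, Jia and Li (2021) approximate the expected cost of identifying a hypothesis. Neither gives a faster exact algorithm for our task.

We borrow several ideas. Piecewise linear value functions go back to Smallwood and Sondik (1973). With one parameter, the number of pieces is subadditive under sums and maxima, as is standard in parametric optimization (Gusfield 1980). Balancing a table against a search is the meet-in-the-middle method of Horowitz and Sahni (1974). Our count of breakpoints uses the sampling argument of Clarkson and Shor (1989), and our "selectors" are the bounded search trees that Monien (1985) used to store representative sets. What we add is a table of subtrees that tolerates used features, a construction of it in time nearly linear in $n^k$, and the reduction of Section 4.

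That reduction starts from $d$-SUM, which asks whether $d$ of $n$ given integers sum to zero. The $d$-SUM conjecture (see Abboud & Lewi 2013) says that, for integers of $O(\log n)$ bits, no algorithm takes $O(n^{\lceil d/2\rceil-\varepsilon})$ time for any $\varepsilon>0$. It was recently refuted for $d=3$ (Alman & Vassilevska Williams 2026) and for all odd $d\ge3$ (Chan *et al.* 2026). We use it only for even $d$, where to our knowledge it is open.

## 3 MidNbDt Algorithm

### 3.1 Foundations

Let the features be $F_1,\dots,F_n$, identified with their indices in $[n]$. Each has at most $r$ values, and the classes are $+$ and $-$. We assume $n,r\ge2$ and $d\le n$. Write

$$p_{if}=P(F_i=f\mid +),\qquad q_{if}=P(F_i=f\mid -).$$

These tables and the prior are either given or estimated from the counts in $S$, which takes $O(n|S|+nr)$ time. We assume that both classes have positive probability, as otherwise a leaf is optimal.

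Discard any value with $p_{if}=q_{if}=0$. A value with exactly one of the two equal to zero reveals the class. The remaining values of feature $i$ form a set $\mathcal V_i$, and for $f\in\mathcal V_i$ we put $\lambda_{if}=q_{if}/p_{if}$. We consider only trees that repeat no feature on a path, and that follow each revealing value with the correct leaf. Neither restriction lowers the best accuracy. A *depth-$j$ tree* has at most $j$ tests on each path.

Let $\alpha(T)$ and $\beta(T)$ be the probabilities that tree $T$ is correct given $+$ and given $-$, respectively. The *line* of $T$ is

$$\ell_T(t)=\alpha(T)+t\,\beta(T),\qquad t\ge0 .$$

Here $t$ stands for the odds of $-$ against $+$. The accuracy of $T$ is $P(+)\,\ell_T(t_0)$, where $t_0=P(-)/P(+)$. If $T$ has root $i$ and subtrees $T_f$, conditional independence gives

$$\ell_T(t)=u_i+t\,v_i+\sum_{f\in\mathcal V_i}p_{if}\,\ell_{T_f}(\lambda_{if}t),\tag{1}$$

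where $u_i$ and $v_i$ are the contributions of the revealing values and depend only on $i$.

We need a rule for ties that does not depend on which features are available. Order all trees as follows. The leaves $+$ and $-$ come first. Other trees are ordered by root index, and then lexicographically by their subtrees, using the same order recursively. We say $T$ is *preferred* to $T'$ at $t$ if the pair $(\ell_T(t),\beta(T))$ is lexicographically larger than $(\ell_{T'}(t),\beta(T'))$, or if the pairs are equal and $T$ comes earlier. For each $t$ this is a strict total order.

The preference between two trees can switch only where their lines cross, and at the crossing it agrees with the preference just to the right. Hence, within any finite family, each tree is the most preferred on a single, possibly empty, interval $[z,z')$.

For $A,G\subseteq[n]$, consider the family that consists of the two leaves and all depth-$j$ trees whose root is in $G$ and that use no feature of $A$. Let

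$$\mathrm{opt}_j^G(A,t)$$

be its most preferred member at $t$. We omit $G$ when $G=[n]$. Our goal is $\mathrm{opt}_d(\emptyset,t_0)$.

**Lemma 1.** *Let $j\ge1$ and $i\notin A$. Among the depth-$j$ trees with root $i$ that avoid $A$, the most preferred at $t$ has subtrees $T_f=\mathrm{opt}_{j-1}(A\cup\{i\},\lambda_{if}t)$ for $f\in\mathcal V_i$.*

*Proof.* By (1), the pair $(\ell_T(t),\beta(T))$ is a fixed pair plus

$$\sum_{f\in\mathcal V_i}\big(p_{if}\,\ell_{T_f}(\lambda_{if}t),\ q_{if}\,\beta(T_f)\big).$$

The subtrees can be chosen independently and the weights are positive. So the sum is lexicographically largest exactly when every pair $(\ell_{T_f}(\lambda_{if}t),\beta(T_f))$ is. Among such trees, the earliest takes the earliest maximizer in each position. ∎

Call $t>0$ a *breakpoint* of $\mathrm{opt}_j^G(A,\cdot)$ if the tree at $t$ differs from the tree just to the left of $t$. The next lemma removes the first obstacle, by showing that few trees are ever optimal.

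**Lemma 2.** *For every $A$ and $j\ge0$, the map $\mathrm{opt}_j(A,\cdot)$ takes at most $2(nr)^j$ values. For $j\ge1$ and $G\neq\emptyset$, the map $\mathrm{opt}_j^G(A,\cdot)$ has at most $2|G|r(nr)^{j-1}$ breakpoints.*

*Proof.* We use induction on $j$. For $j=0$ there are just the two leaves. For $j\ge1$, put $m=2(nr)^{j-1}$. By Lemma 1, the best tree with root $i$ changes only when one of its at most $r$ subtrees does, and each subtree changes at most $m-1$ times. So this tree takes at most $r(m-1)+1\le rm-1$ values.

It follows that $\mathrm{opt}_j^G(A,\cdot)$ takes at most $2+|G|(rm-1)$ values. For $G=[n]$ this is at most $nrm$. Each value occupies one interval, so the number of breakpoints is at most $1+|G|(rm-1)\le|G|rm$. ∎

We now let $A$ vary. A depth-$j$ tree uses at most

$$b_j=1+r+\dots+r^{j-1}<r^j$$

features. Call $t$ an *$s$-breakpoint* of $(j,G)$ if it is a breakpoint of $\mathrm{opt}_j^G(A,\cdot)$ for some $A$ with $|A|\le s$. There are about $n^s$ such sets $A$, yet together they increase the bound of Lemma 2 only by a factor independent of $n$.

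**Lemma 3.** *For $j\ge1$ and $G\ne\emptyset$, the number of $s$-breakpoints of $(j,G)$ is at most $2e\,(2b_j+1)^s\,|G|\,r(nr)^{j-1}$.*

*Proof.* Form a random set $R$ by including each feature independently with probability $\rho=1/(2b_j+1)$.

Let $t$ be an $s$-breakpoint, witnessed by $A$. Let $T$ and $T'$ be the values of $\mathrm{opt}_j^G(A,\cdot)$ just to the left of $t$ and at $t$. Together they use at most $2b_j$ features, none of them in $A$. So with probability at least $\rho^s(1-\rho)^{2b_j}\ge\rho^s/e$, the set $R$ contains $A$ and contains no feature of $T$ or $T'$.

In that event, the family of trees avoiding $R$ lies inside the family avoiding $A$, and still contains $T$ and $T'$. These two remain the most preferred on their respective sides of $t$, so $t$ is a breakpoint of $\mathrm{opt}_j^G(R,\cdot)$.

The expected number of breakpoints of $\mathrm{opt}_j^G(R,\cdot)$ is therefore at least $\rho^s/e$ times the number of $s$-breakpoints. By Lemma 2, it is at most $2|G|r(nr)^{j-1}$. ∎

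The randomness is used only in this count, and not by the algorithm.

It remains to store, for one $t$, the answers for all $|A|\le s$. The *selector* for $(j,G,s)$ at $t$ is the following rooted structure. Each node has a label $E\subseteq[n]$ and stores $\mathrm{opt}_j^G(E,t)$. The root has label $\emptyset$. A node with $|E|<s$ has one child, labeled $E\cup\{i\}$, for each feature $i$ used by its stored tree. The number of nodes is at most

$$1+b_j+\dots+b_j^s\le(b_j+1)^s\le r^{js}.$$

To *look up* a set $A$, start at the root. While the stored tree uses some $i\in A$, move to the child for $i$.

**Lemma 4.** *If $|A|\le s$, the lookup stops after at most $s$ moves, at a node that stores $\mathrm{opt}_j^G(A,t)$.*

*Proof.* The current label $E$ is always a subset of $A$. The stored tree avoids $E$, so if it uses some $i\in A$, then $i\notin E$. In that case $|E|<s$, the child exists, and the move enlarges $E$. At the end, the stored tree avoids $A$ and is the most preferred among the trees avoiding $E\subseteq A$. It is therefore the most preferred among those avoiding $A$. ∎

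For example, suppose that the path so far has used $A=\{5,9\}$, and that the root of the selector stores a tree using $\{2,5,7\}$. We move to the child for 5. If its tree uses $\{2,8,9\}$, we move to its child for 9, which stores the answer. For $j=1$ the selector is a chain, and is essentially the ranked list of features kept by OptNbDt.

The selector is constant between consecutive $s$-breakpoints, because all its labels have size at most $s$. We define the *opt-tree list* $\mathrm{OTL}_j^G$ to be the sorted list of $(d-j)$-breakpoints of $(j,G)$, together with the selector, for $s=d-j$, on each resulting interval. Figure 1 shows how these lists are used.

```
MidNbDt(d, k, P)
  OTL_0 := leaf + on [0,1), leaf − on [1,∞)
  for j = 1..k
     for each feature i, build OTL_j^{i} from OTL_{j−1}
     merge these n lists pairwise, in ⌈log n⌉ rounds, to get OTL_j
  return Best(∅, t_0)

Best(A, t)
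  if |A| = d−k, return opt_k(A, t), looked up in OTL_k
  for each i not in A
     T^i := the tree with root i and subtrees Best(A ∪ {i}, λ_{if}·t)
  return the most preferred at t among the T^i and the two leaves
```

Figure 1: The MidNbDt algorithm.

### 3.2 Implementation

Fix $k$ with $1\le k\le d$. In this subsection $\kappa$ denotes a factor $r^{O(kd)}$, whose absolute constant may change from one use to the next.

Let $1\le j\le k$ and $s=d-j$. We store each tree explicitly, with its line and a sorted list of its features. A selector then has size at most $\kappa$. By Lemma 3,

$$\mathrm{OTL}_j^G\ \text{ has size at most }\ \kappa\,|G|\,n^{j-1}.\tag{2}$$

This bound does not depend on how the list was built. The factors $\kappa$ therefore do not compound over the rounds and levels below.

**Building a list from candidate points:** Suppose we have a sorted set $Z$ that contains every $s$-breakpoint of $(j,G)$, and a way to evaluate $\mathrm{opt}_j^G(A,t)$ for $|A|\le s$. At each $t\in Z\cup\{0\}$ we build the selector from the root down, using at most $\kappa$ evaluations. We then discard every point whose selector equals that of its predecessor. The selector changes only at $s$-breakpoints, and by Lemma 4 it changes at each of them. So what remains is $\mathrm{OTL}_j^G$.

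**Computing the list for one root:** Let $G=\{i\}$. If $i\in A$, then $\mathrm{opt}_j^G(A,t)$ is the better leaf. Otherwise we compare that leaf with the tree given by Lemma 1. Its subtrees take at most $r$ lookups in $\mathrm{OTL}_{j-1}$, which are valid because $|A\cup\{i\}|\le d-(j-1)$. We take

$$Z=\{1\}\cup\{z/\lambda_{if}:\ f\in\mathcal V_i,\ z\text{ a breakpoint listed in }\mathrm{OTL}_{j-1}\}.$$

To see that $Z$ suffices, fix $A$ and one of the half-open intervals into which $Z$ cuts $[0,\infty)$. The better leaf is constant there, which settles the case $i\in A$. If $i\notin A$, the best tree with root $i$ is also constant there. Its line is nowhere below the leaf's line on this interval, since it could have used that leaf for every $f\in\mathcal V_i$. So the two lines either coincide or do not meet in the interior, and the preference between them is constant.

By (2), $|Z|\le\kappa n^{j-1}$. Including sorting and binary searches, all $n$ single-root lists take $\kappa n^j\log n$ time.

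**Merging two lists:** Let $G$ be the disjoint union of $G_1$ and $G_2$. Then $\mathrm{opt}_j^G(A,t)$ is the preferred one of $\mathrm{opt}_j^{G_1}(A,t)$ and $\mathrm{opt}_j^{G_2}(A,t)$.

Sweep the two lists together. On each interval of their common refinement, both selectors are fixed. Let $Z$ consist of the positive endpoints of these intervals and, inside each interval, all points where a line stored in one selector crosses a different line stored in the other. This adds at most $r^{2js}$ points per interval. Between consecutive points of $Z$, the two competing trees for any $|A|\le s$ are fixed and their preference does not switch. So $Z$ contains every $s$-breakpoint of $(j,G)$.

The sweep always knows the two current selectors, so an evaluation needs no binary search. The crossings are sorted within each interval separately. By (2), the merge takes $\kappa|G|n^{j-1}$ time.

The sets $G$ in one round are disjoint, so a round takes $\kappa n^j$ time. Summing over the $\lceil\log n\rceil$ rounds and over $j\le k$, we obtain $\mathrm{OTL}_k$ in $\kappa n^k\log n$ time. Keeping only the lists still needed takes $\kappa n^k$ space.

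**Searching the upper levels:** By Lemmas 1 and 4 and downward induction on $|A|$, the call $\mathrm{Best}(A,t)$ returns $\mathrm{opt}_{d-|A|}(A,t)$.

There are at most $(nr)^m$ calls with $|A|=m$. We pass trees by pointer, along with their lines. A call with $m<d-k$ then does $O(nr)$ work of its own, because the trees it compares are leaves or have distinct roots.

A call with $m=d-k$ does one binary search, in $O(kd\log r+k\log n)$ time. It then visits at most $d$ selector nodes. At each it searches for at most $d$ features in a sorted list of length at most $r^k$. Such a call takes $O(d^3\log(nr))$ time in all. The depth-first search retains only $O(dr)$ trees at a time, each of size $O(r^d)$.

Adding up these costs proves our main result.

**Theorem 1.** *Let $S$ be a labeled dataset with two classes and $n\ge2$ features, each having at most $r\ge2$ values. For any $1\le k\le d\le n$, MidNbDt deterministically computes a depth-$d$ decision tree of maximum accuracy under the Naïve Bayes assumption. It takes time*

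$$O\big(n|S|+d^3(nr)^{d-k}\log(nr)\big)+r^{O(kd)}\,n^k\log n$$

*and $r^{O(kd)}n^k$ working space. In particular, for $d\ge2$ and $k=\lfloor d/2\rfloor$, the time is*

$$O(n|S|)+r^{O(d^2)}\,n^{\lceil d/2\rceil}\log n$$

*and the working space is $r^{O(d^2)}n^{\lfloor d/2\rfloor}$. If the probability tables are given, the term $n|S|$ disappears.*

The arithmetic involves only short numbers. Suppose the input probabilities have a common denominator $D$. The coefficients of the line of a depth-$j$ tree are then multiples of $D^{-j}$. Every candidate point is a crossing of two such lines, possibly divided by one $\lambda_{if}$. Every odds value in the search is $t_0$ times at most $d$ ratios $\lambda_{if}$. So all these numbers are fractions of $O(d\log D)$ bits.

Theorem 1 also applies when the depth is not fixed.

**Corollary.** *There is an absolute constant $c>0$ such that, whenever $k=\lfloor c\min(d,\log_r n)\rfloor$ is at least 1, MidNbDt takes $O(n|S|+d^3(nr)^{d-k}\log(nr))$ time.*

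*Proof.* Choose $C\ge1$ so that the last term in Theorem 1 is at most $r^{Ckd}n^k\log n$, and let $c=1/(4C)$. Then $r^{Ckd}\le n^{d/4}$ and $k\le d/4$. That term is thus at most $n^{d/2}\log n\le(nr)^{d-k}\log n$. ∎

The usual caching of subproblems can be added. The odds do not depend on the order of the tests, so caching lowers the number of lookups to at most $\binom n{d-k}r^{d-k}$, at the expense of space.

### 3.3 Unequal Costs

Farhangfar *et al.* also asked about tests with different costs. Suppose that test $i$ costs $c_i\ge0$, and that every path must have at most $d$ tests and total cost at most a budget $\Gamma\ge0$.

**Theorem 2.** *For two classes and fixed $d\ge3$ and $r$, a most accurate such tree under the Naïve Bayes assumption can be found in $O(n|S|+n^{\lceil2d/3\rceil}\log n)$ time. If the costs and the budget are integers, it can also be found in $O(n|S|+(\Gamma+1)\,n^{\lceil d/2\rceil}\log n)$ time.*

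*Proof.* For each $\gamma\ge0$, restrict the families of Section 3.1 to trees whose paths cost at most $\gamma$. A root $i$ is then allowed only if $c_i\le\gamma$, and its subtrees are chosen independently with budget $\gamma-c_i$. So Lemma 1 holds with that budget for the subtrees. The induction in Lemma 2 holds for all $\gamma$ simultaneously. Lemmas 3 and 4 are unchanged, since forbidding more features still only removes trees.

Let $\Sigma_j$ be the set of numbers not exceeding $\Gamma$ that are total costs of sets of at most $j$ features. The depth-$j$ family for a budget $\gamma\le\Gamma$ depends only on the largest element of $\Sigma_j$ that is at most $\gamma$.

We sort $\Sigma_j$ and build one list $\mathrm{OTL}_j$ for each of its elements, as in Section 3.2. An unaffordable root contributes only the leaves. The upper search carries the remaining budget, and finds the right list with one more binary search. Beyond the pass over $S$, the time is

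$$O\big((|\Sigma_k|\,n^k+n^{d-k})\log n\big).$$

In general $|\Sigma_k|=O(n^k)$, and we take $k=\lfloor d/3\rfloor$. For integer costs $|\Sigma_k|\le\Gamma+1$, and we take $k=\lfloor d/2\rfloor$. ∎

## 4 Lower Bounds

We now show that the problem contains $d$-SUM, even with binary features and unit costs. We first describe a family of models whose optimal trees can be written down, and then choose its parameters.

**The models:** Let $n\ge d$, let $y_1,\dots,y_n$ satisfy $|y_i-1|\le1/(10d)$, and let $\tau\in[0.9,1.11]$. Define binary features and a prior by

$$P(F_i=1\mid+)=\tfrac34\,y_i,\qquad P(F_i=1\mid-)=\tfrac14\,y_i^2,\qquad \frac{P(+)}{P(-)}=\frac{2\tau}{3^d}.$$

For $I\subseteq[n]$ write $y_I=\prod_{i\in I}y_i$. If $|I|=d$, then $0.9\le y_I\le e^{0.1}<1.11$.

**Lemma 5.** *The best accuracy of a depth-$d$ tree in this model is*

$$P(-)\Big[1+4^{-d}\Big(\tau^2-\min_{|I|=d}(y_I-\tau)^2\Big)\Big].$$

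*Every optimal tree answers $+$ exactly when all the features in some minimizing set $I$ equal 1.*

*Proof.* Take an optimal tree and pad it, without changing its answers, so that every path tests exactly $d$ distinct features. Consider a leaf whose path tests the set $J$ and observes 0 on $J_0\subseteq J$. It has positive probability, and its posterior odds of $+$ against $-$ are

$$\frac{2\tau}{y_J}\prod_{i\in J_0}\theta_i,\qquad\text{where}\quad \theta_i=\frac{y_i(4-3y_i)}{3(4-y_i^2)} .$$

We have $1.6<2\tau/y_J<2.5$. Also $y_i(4-3y_i)\le4/3$ and $4-y_i^2\ge2.79$, so $0<\theta_i<1/6$. The odds thus exceed 1 if $J_0=\emptyset$, and are below 1 otherwise.

By optimality, the tree answers $+$ only at the end of its all-ones path, and it does answer $+$ there. If that path tests the set $I$, the accuracy is

$$P(+)\,(3/4)^d\,y_I+P(-)\big(1-4^{-d}y_I^2\big)=P(-)\big[1+4^{-d}\big(\tau^2-(y_I-\tau)^2\big)\big].$$

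Every $I$ of size $d$ gives a tree with this accuracy, so the optimal tree uses a minimizing one. ∎

**Size of the lists:** Choose the $y_i$ so that the $\binom nd$ products $y_I$ are distinct. Setting $\tau=y_I$ changes only the prior, and makes $I$ the unique minimizer. So $\mathrm{opt}_d(\emptyset,\cdot)$ takes at least $\binom nd$ values. The exponent of $n$ in Lemma 2 is therefore tight, with no complexity assumption.

**The reduction:** Let $w_1,\dots,w_n$ be integers of absolute value at most $W\ge1$. Put

$$\delta=\frac1{10d^2W^2},\qquad y_i=1+\delta w_i,\qquad\tau=1 .$$

Then $|y_i-1|\le1/(10d)$. Let $x=d\delta W$, which is at most $0.1$. For $|I|=d$, expanding the product gives

$$\Big|\,y_I-1-\delta\sum_{i\in I}w_i\Big|\le\sum_{m\ge2}\binom dm(\delta W)^m\le e^x-1-x\le x^2=\frac\delta{10}.$$

So $|y_I-1|\le0.1\,\delta$ if the $w_i$ with $i\in I$ sum to zero, and $|y_I-1|\ge0.9\,\delta$ otherwise. By Lemma 5, a zero sum exists exactly when the best accuracy exceeds $P(-)[1+4^{-d}(1-\delta^2/4)]$.

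All the probabilities are fractions of $O(d+\log W)$ bits. For fixed $d$, the accuracy of a returned tree can be computed in a constant number of operations. This proves the following.

**Theorem 3.** *For fixed $d$, the $d$-SUM problem on $n$ integers of $O(\log n)$ bits reduces in $O(n)$ time to finding an optimal depth-$d$ tree for a two-class Naïve Bayes model with $n$ binary features, given by probability tables with $O(\log n)$-bit entries. Hence, for even $d\ge4$, no algorithm solves the latter problem in $O(n^{d/2-\varepsilon})$ time for any $\varepsilon>0$, unless the $d$-SUM conjecture fails for that $d$.*

MidNbDt takes $O(n^{d/2}\log n)$ time on these inputs. Note that Theorem 3 concerns the step from tables to trees. An explicit sample with these frequencies could be very large, so the theorem does not exclude faster algorithms that exploit a small $|S|$.

## 5 Conclusion

**Extensions:** (1) We have not settled the exponent for odd $d$. Theorem 3 shows that beating $\lceil d/2\rceil$ would also beat it for $d$-SUM. That is now known to be possible, but we do not know how to carry those algorithms over to trees. (2) The factor $r^{O(d^2)}$ comes from allowing for the features already used. Reducing it to $r^{O(d)}$ would extend the halving of the exponent to much deeper trees. (3) We have no lower bound that matches the exponent $\lceil2d/3\rceil$ for arbitrary costs. (4) Our counting relies on the posterior being one-dimensional, and so does not cover three or more classes.

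**Contributions:** For two-class Naïve Bayes models, we showed that optimal subtrees of any fixed depth can be tabulated once, for all posteriors and all small sets of used features. For fixed depth $d\ge2$ and fixed arity, this lowers the time to find an exactly optimal tree from $O(n^{d-1}\log n)$ to $O(n^{\lceil d/2\rceil}\log n)$, after one pass over the data. For even $d\ge4$ and models given by tables, any further polynomial improvement would refute the $d$-SUM conjecture.
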